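# Sharp asymptotic limits for frequency-weighted model reduction under the stable spline prior

Claude

*Autonomous unpublished manuscript*

**Abstract—** De Nicolao and Pillonetto assign the stable spline prior to an impulse response and obtain a nominal model by projecting the Bayes estimate, for instance over a frequency band. We determine how accurate a nominal model of order $m$ can be as $m\to\infty$. The results concern continuous time, bounded frequency bands, and almost every realization of the prior with fixed hyper-parameters. An error bound $e^{-m\varphi(\omega)}$ can be met by stable models if an explicit capacity of $\varphi$ is below 2, and by no rational model if it is above 2. For bases chosen in advance the threshold is 1. A Bode-type law follows: on any fixed band $[0,\Omega]$, the integrated logarithmic accuracy is at most $(3\pi\beta+o(1))m$, where $\beta$ is the decay parameter of the kernel. The exact constant is found for each $\Omega$. The best in-band error attains the Parfenov–Prokhorov rate as a true limit, with stable approximants.

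**Index Terms—** linear system identification; stable spline kernel; bias error; model reduction; rational approximation; Gaussian analytic functions

## I. INTRODUCTION

We consider the bias error of finite-order models of a stable linear system drawn from the stable spline prior. In the scheme of De Nicolao and Pillonetto [1], the impulse response is first estimated in an infinite-dimensional space. Their Proposition 3 shows that the optimal nominal model is a weighted projection of this estimate. Their Section VI-B uses a weight concentrated on a frequency band, in place of a prefilter. These results identify the best nominal model but leave its accuracy open. In particular, they do not say how much a frequency weight can gain, or what is lost by requiring the model to be stable.

Three lines of work bear on this question. The first treats expansions on a fixed basis, through $n$-widths of classes of analytic functions [2].

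The second treats free poles. Let $e_m$ be the best uniform error of degree $m$ on a compact set, and let $C$ be the Green capacity of that set in a domain of analyticity. Walsh [3] proved $\limsup e_m^{1/m}\le e^{-1/C}$. Parfenov [4] and Prokhorov [5], confirming a conjecture of Gonchar, proved

$$\liminf_{m\to\infty} e_m^{1/m}\le e^{-2/C}.\tag{1}$$

A true limit is known for special classes, notably functions that continue analytically outside a polar set [6], [7]. Recent results on products of the errors are in [8]. Stable spline realizations have a natural boundary, so [6] and [7] do not apply to them. The bound (1) does apply, but it concerns only a subsequence of orders, has no matching lower bound, and allows unstable poles.

The third line concerns stability. Band-limited balanced truncation [9] need not preserve it, and neither does minimal rational interpolation [10].

Here we obtain matching upper and lower exponents for almost every realization, along all large orders, with stable models. The main step shows that $N$ frequency samples of a realization have, with high probability, an accurate stable interpolant of order $N/2+O(\sqrt N\log N)$.

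Section II reduces the prior to a Gaussian power series, and Section III states the results. Section IV studies interpolation, and Section V completes the proofs. Section VI returns to the band-limited projection of [1].

## II. PRELIMINARIES

Fix $\lambda,\beta>0$. The model of [1] is

$$f(t)=\theta e^{-\beta t}+\lambda g(t),\qquad t\ge0,$$

where $g$ is a zero-mean Gaussian process with covariance $W(e^{-\beta t},e^{-\beta t'})$, and $W(x,y)=x^2(3y-x)/6$ for $x\le y$. Let $F$ be the Laplace transform of $f$.

All exceptional events below depend only on $g$, so $\theta\in\mathbb R$ is arbitrary. Given finitely many outputs in Gaussian noise, the posterior of $g$ is absolutely continuous with respect to its prior. Our almost sure statements therefore also hold a posteriori, whatever the input.

Let $\mathcal R_m$ be the set of real rational functions of degree at most $m$. The nominal class $\mathcal F_m\subset\mathcal R_m$ consists of those that are strictly proper and have all poles in $\operatorname{Re}s<0$. Positive constants $c,C$ may change from line to line and may depend on $\lambda$, $\beta$, the band and the profile.

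**Definition 1:** A *profile* is an even, upper semicontinuous function $\varphi:\mathbb R\to[0,\infty)$ with compact support and finitely many discontinuities. Put

$$\gamma(\omega)=\tfrac12\log\Big(1+\frac{9\beta^2}{\omega^2}\Big).$$

A positive measure $\nu$ is *admissible* if $\gamma*\nu\le1$ on $\mathbb R$. We set

$$\operatorname{cap}(\varphi)=\sup\Big\{\int\varphi\,d\nu:\ \nu\text{ admissible}\Big\}.$$

The kernel $\gamma(\omega-\omega')$ is the Green function of the half-plane $\operatorname{Re}s>-3\beta/2$ at $i\omega,i\omega'$. For the indicator of a band, $\operatorname{cap}$ is thus the usual Green capacity [11].

We use the variable

$$z=z(s)=\frac{s}{s+3\beta}.$$

It maps this half-plane onto the unit disc. It maps the closed right half-plane, together with $\infty$, onto $\mathbb D_0=\{|z-\frac12|\le\frac12\}$.

**Proposition 2:** The prior can be realized so that

$$F(s)=R(s)+M(s)\,\xi(z),\qquad M(s)=\frac{\sqrt3\,\lambda\beta^2}{(s+\beta)(s+3\beta)^2}.\tag{2}$$

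Here $\xi(z)=\sum_{k\ge0}\xi_kz^k$ has independent standard real Gaussian coefficients, and $R$ is a random real combination of $1/(s+\beta)$ and $1/(s+3\beta)$.

*Proof:* The kernel $W$ is the covariance of the integrated Wiener process. After the change of time we have, for a Wiener process $w$,

$$g(t)=\sqrt\beta\int_t^\infty(e^{-\beta t}-e^{-\beta v})e^{-\beta v/2}\,dw(v).$$

Put $Z(s)=\int_0^\infty e^{-(s+3\beta/2)v}dw(v)$. By the stochastic Fubini theorem, the Laplace transform of $g$ is

$$\sqrt\beta\Big[\frac{Z(-\beta)}{s+\beta}-\frac{Z(0)}s+\frac{\beta Z(s)}{s(s+\beta)}\Big].$$

Expansion in the orthonormal Laguerre functions with parameter $3\beta/2$ gives

$$Z(s)=\frac{\sqrt{3\beta}}{s+3\beta}\,\big(\xi_{-1}+z\xi(z)\big),$$

with $\xi_{-1},\xi_0,\dots$ independent and standard. On substitution the pole at $0$ cancels, and (2) follows. ∎

The unit circle is almost surely a natural boundary of $\xi$ [12]. We pair each model $H$ with a function $r$ through

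$$H(s)=R(s)+M(s)\,r(z),\qquad F-H=M\,(\xi-r).\tag{3}$$

If $H\in\mathcal R_m$, then $r\in\mathcal R_{m+3}$. If $r\in\mathcal R_d$ has no pole in $\mathbb D_0$, then $H\in\mathcal F_{d+3}$.

## III. BEST ACHIEVABLE BIAS ERROR

**Proposition 3:** Fix a profile $\varphi$ and let $E=\{\varphi>0\}$. The following statements hold almost surely.

(i) If $\operatorname{cap}(\varphi)<2$, there are stable models $H_m\in\mathcal F_m$ such that

$$\sup_{\omega\in\mathbb R}\ e^{m\varphi(\omega)}\,|F(i\omega)-H_m(i\omega)|\to0.\tag{4}$$

(ii) If $\operatorname{cap}(\varphi)>2$, there is $c>0$ such that, for all large $m$ and every $H\in\mathcal R_m$,

$$\int_E e^{m\varphi(\omega)}\,|F(i\omega)-H(i\omega)|\,d\omega\ge e^{cm}.\tag{5}$$

The models in (i) also converge to $F$ in $H_\infty$. The model in (ii) may be unstable, arbitrarily poor outside $E$, and chosen with full knowledge of $F$. Thus stability and out-of-band convergence cost nothing in the exponent.

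Choosing the basis in advance, whether Laguerre functions or kernel eigenfunctions, costs at least a factor two in order.

**Proposition 4:** Fix a profile $\varphi$. Consider nonrandom real vector spaces $\mathcal V_m$, of dimension at most $m$, consisting of transfer functions of real stable systems. If $\operatorname{cap}(\varphi)<1$, the spaces can be chosen so that (4) holds almost surely for some $H_m\in\mathcal V_m$. If $\operatorname{cap}(\varphi)>1$, then for any choice of the spaces, almost surely (5) holds for all large $m$ and all $H\in\mathcal V_m$.

The next result needs no prescribed profile.

**Proposition 5:** Fix $\Omega>0$. Almost surely,

$$\lim_{m\to\infty}\frac1m\sup_H\int_0^\Omega\log^+\frac1{|F(i\omega)-H(i\omega)|}\,d\omega=I(\Omega),$$

whether $H$ ranges over $\mathcal F_m$ or over $\mathcal R_m$, where

$$I(\Omega)=\int_{-\Omega}^{\Omega}\gamma=\Omega\log\Big(1+\frac{9\beta^2}{\Omega^2}\Big)+6\beta\arctan\frac\Omega{3\beta}.$$

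The constant $I(\Omega)$ increases to $3\pi\beta$. As in Bode's sensitivity integral, there is a finite budget of logarithmic accuracy. A weight can redistribute this budget but cannot enlarge it.

## IV. INTERPOLATION OF A REALIZATION

### A. A random bilinear form

Fix $\Omega>0$ and take $N=2n+1\ge3$ nonrandom nodes

$$-\Omega\le\omega_{-n}\le\dots\le\omega_n\le\Omega,\qquad\omega_{-j}=-\omega_j.$$

Repetitions are allowed, in which case interpolation is in the Hermite sense. Constants will not depend on the nodes.

The points $a_j=z(i\omega_j)$ lie in a fixed compact subset of the unit disc, and $a_0=0$. Let $J=\{-n+1,-n+3,\dots,n-1\}$. Define the real polynomials

$$\Pi=\prod_j(z-a_j),\quad \Pi^*=\prod_j(1-a_jz),\quad D=\prod_{j\in J}(z-a_j),\quad D^*=\prod_{j\in J}(1-a_jz).$$

On the unit circle $|\Pi|=|\Pi^*|$ and $|D|=|D^*|$. The Blaschke product $B=\Pi/\Pi^*$ satisfies

$$-\log|B(z(i\omega))|=\sum_j\gamma(\omega-\omega_j).\tag{6}$$

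We also have

$$c\le|D^*(z)|^2/|\Pi^*(z)|\le C,\qquad|z|\le1.\tag{7}$$

Indeed, the logarithm of this ratio is an alternating sum of the numbers $\log|1-a_jz|$. It is bounded by the maximum modulus plus the total variation of $a\mapsto\log|1-az|$ along the arc $z(i[-\Omega,\Omega])$.

Norms $\|\cdot\|_p$ refer to normalized measure on the unit circle. Let $\mathcal K=\{p/\Pi^*: p\text{ real},\ \deg p<N\}$, and let $\hat\xi\in\mathcal K$ interpolate $\xi$ at the $a_j$. For a polynomial $p$, put

$$L(p)=\frac1{2\pi i}\oint_{|z|=1}\frac{\hat\xi\,p}{\Pi}\,dz.$$

This is the divided difference of $\xi p$ at the $a_j$. Give the real polynomials of degree at most $n$ the norm $\|q\|_D=\|q/D^*\|_2$. Let $\sigma$ be the least singular value of the symmetric form $(q,\tilde q)\mapsto L(q\tilde q)$ on this space.

**Proposition 6:** With probability at least $1-CN^{-2}$,

$$\sigma\ge N^{-4},\qquad\|\hat\xi\|_2\le N,\tag{8}$$

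$$|\xi(z)-\hat\xi(z)|\le C(\log N)\,|B(z)|\,(1-|z|)^{-5/4},\qquad|z|<1.\tag{9}$$

The decomposition of $\xi$ used below is familiar from Peres and Virág [13]. The bound on $\sigma$ adapts ideas of Rump on Hankel perturbations [14] and of Demmel on the distance to singularity [15].

*Proof:* An orthonormal basis $e_1,\dots,e_N$ of $\mathcal K$, together with the functions $Bz^k$, $k\ge0$, is an orthonormal basis of the Hardy space with real coefficients. Hence

$$\hat\xi=\sum_{k=1}^Nx_ke_k,\qquad\xi-\hat\xi=B\sum_{k\ge0}\xi'_kz^k,$$

with independent standard Gaussian coefficients. Markov's inequality for $\|\hat\xi\|_2^4$ gives the second bound in (8). Outside an event of probability $CN^{-2}$, all $k$ satisfy $|\xi'_k|\le(k+1)^{1/4}\log N$, which gives (9).

For real $p$ with $\deg p<N$, write $p/\Pi=\sum_{k\ge0}c_kz^{-k-1}$. Then $L(p)=\sum c_k\xi_k$, so

$$\operatorname{Var}L(p)=\|p/\Pi\|_2^2.\tag{10}$$

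In an orthonormal basis, the form has a symmetric matrix $\Lambda(x)=\sum x_k\Lambda_k$ of size $n+1$. By (10), every real functional on polynomials of degree below $N$ occurs as $L$ for some $x$. The functional $p\mapsto\int_0^1p$ gives a positive definite form. Hence $\det\Lambda$ is a nonzero polynomial, and $\sigma>0$ almost surely.

The function $\sigma(x)$ is Lipschitz. At a point where it is positive and differentiable, choose a unit vector $v$ with $\Lambda v=\pm\sigma v$, and let $q$ be the corresponding polynomial. The function $x\mapsto\|\Lambda(x)v\|$ touches $\sigma$ from above there, so $\partial_k\sigma=\pm v^T\Lambda_kv$. By (10) and (7),

$$|\nabla\sigma|=\|q^2/\Pi\|_2\ge\|q^2/\Pi\|_1\ge c\|q\|_D^2=c.$$

Now fix a line parallel to a coordinate axis. Where $\sigma=y$, we have $\det(\Lambda^2-y^2I)=0$. For all but finitely many $y$, this equation has at most $2(n+1)$ solutions on the line. The one-dimensional area formula therefore gives

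$$c\,\mathbb P(\sigma\le t)\le\sum_{k=1}^N\mathbb E\big[|\partial_k\sigma|\,1_{\{\sigma\le t\}}\big]\le\frac{2N(n+1)\,t}{\sqrt{2\pi}}.$$

Take $t=N^{-4}$. ∎

### B. Errors at the nodes

For distinct nodes put

$$\delta_j=(1-|a_j|^2)|B'(a_j)|=\exp\Big(-\sum_{k\ne j}\gamma(\omega_j-\omega_k)\Big).$$

For real rational $r$, let $B_r$ be the Blaschke product of its poles in the open unit disc, and set

$$h_r=B_r\,(\xi-r).$$

This function is holomorphic in the disc, and $|h_r|\le|\xi-r|$.

**Proposition 7:** Let the nodes be distinct. For $r\in\mathcal R_{n-2}$ and $e\in\mathcal K$,

$$\sigma\le C\sum_{j\ne0}\frac{|h_r(a_j)|}{\delta_j},\qquad\|e\|_2\le\sum_j\frac{|e(a_j)|}{\delta_j}.\tag{11}$$

*Proof:* Write $r=p/q$ in lowest terms with $\|zq\|_D=1$. Take $\tilde q$ of degree at most $n$ with $\|\tilde q\|_D=1$. The polynomial $zp\tilde q$ has degree at most $N-2$, so its divided difference vanishes. Thus

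$$L(zq\tilde q)=\sum_{j\ne0}\frac{a_j\,(q\xi-p)(a_j)\,\tilde q(a_j)}{\Pi'(a_j)}=\sum_{j\ne0}h_r(a_j)\,u(a_j)\,\tilde u(a_j)\,\frac{D^*(a_j)^2}{\Pi'(a_j)},$$

where $u=zq/(B_rD^*)$ and $\tilde u=\tilde q/D^*$. Both are unit vectors of the Hardy space, so $|u(a_j)\tilde u(a_j)|\le(1-|a_j|^2)^{-1}$. By (7), the last fraction has modulus at most $C/|B'(a_j)|$. Maximizing over $\tilde q$ proves the first inequality.

Let $B_j$ be $B$ with the Blaschke factor at $a_j$ removed. The $j$-th Lagrange function is

$$\frac{B_j(z)(1-|a_j|^2)}{B_j(a_j)(1-\bar a_jz)}.$$

Its norm is at most $1/\delta_j$, which proves the second inequality. ∎

### C. A stable interpolant of half the order

The interpolant $\hat\xi$ is stable but has degree about $N$. An interpolant of degree about $N/2$ may have poles in $\mathbb D_0$. To avoid them, we use the classical description of all interpolants by two generators [16]. We choose its free parameters as truncated solutions of a Bezout identity.

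**Proposition 8:** If $N$ is large enough and (8) holds, there is a real rational $r$, with no pole in $\mathbb D_0$, such that

$$\deg r\le n+1+\lceil16\sqrt N\log N\rceil,\qquad|\hat\xi-r|\le|B|\ \text{ on }\mathbb D_0.$$

*Proof:* *Step 1: two generators.* Since $\sigma>0$, there are a real $q_1$ of degree at most $n$ and a real monic $q_2$ of degree $n+1$ such that

$$L(q_1q)=\text{the coefficient of }z^n\text{ in }q,\qquad L(q_2q)=0\qquad(\deg q\le n).$$

Put $u_l=q_l/D^*$ for $l=1,2$. The coefficient of $z^n$ in $q$ is the value at $0$ of $z^nq(1/z)/D^*(z)$, so its modulus is at most $\|q\|_D$. Hence $\|u_1\|_2\le N^4$.

Next, $q_2-zD$ has degree at most $n$, and by (7),

$$|L(zDq)|\le\|\hat\xi\|_2\|Dq/\Pi\|_2\le CN\|q\|_D.$$

Hence $\|u_2\|_2\le CN^5$.

Let $p_l$ be the polynomial of degree below $N$ that interpolates $q_l\hat\xi$. At infinity,

$$p_l/\Pi=\sum_{k\ge0}L(z^kq_l)\,z^{-k-1}.$$

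Thus $p_1$ is monic of degree $n$, and $\deg p_2\le n-1$. The polynomial $p_1q_2-p_2q_1$ is monic of degree $N$ and divisible by $\Pi$, so it equals $\Pi$.

*Step 2: a Bezout identity.* Define $v_l=(q_l\hat\xi-p_l)D^*/\Pi$. These functions are analytic on the closed disc, and

$$u_1v_2-u_2v_1=1.\tag{12}$$

The function $p_lD^*/\Pi$ has all its poles in the open disc and vanishes at infinity. Hence $v_l$ is the orthogonal projection of $q_l\hat\xi D^*/\Pi$ onto the Hardy space. By (7),

$$\|v_l\|_2\le C\|\hat\xi\|_\infty\|u_l\|_2.\tag{13}$$

*Step 3: a larger disc.* Each of $\hat\xi,u_l,v_l$ has the form $h=p/\Pi^*$ with $\deg p\le N+1$. For such $h$, the function $h/(zB)$ is analytic outside the disc, including at infinity. On the circle of radius $\varrho=1+1/N$ it is therefore bounded by $(1-\varrho^{-2})^{-1/2}\|h\|_2$.

For large $N$, $h$ has no pole in $|z|\le\varrho$, and $|B|\le(1+C/N)^N\le C$ there. Consequently

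$$\max_{|z|\le\varrho}|h|\le C\sqrt N\,\|h\|_2.$$

With (8) and (13), this bounds all the $u_l$ and $v_l$ by $CN^7$ on $|z|\le\varrho$.

*Step 4: truncation.* Put

$$x=\varrho-\sqrt{\varrho^2-1}\le e^{-1/\sqrt N},\qquad\zeta=\frac{z-x\varrho}{\varrho-xz}.$$

This real Möbius map sends $|z|<\varrho$ onto $|\zeta|<1$, and $\mathbb D_0$ onto $|\zeta|\le x$. Let $V_l$ be the Taylor polynomial of $v_l$ in $\zeta$ of degree $k=\lceil16\sqrt N\log N\rceil$. Cauchy's estimates give, on $\mathbb D_0$,

$$|V_l-v_l|\le CN^7\frac{x^k}{1-x}\le CN^{-17/2}.$$

By (12), uniformly on $\mathbb D_0$,

$$V_2u_1-V_1u_2=1+O(N^{-3/2}),\qquad V_2v_1-V_1v_2=O(N^{-3/2}).\tag{14}$$

Now set

$$r=\frac{V_2p_1-V_1p_2}{V_2q_1-V_1q_2}.$$

Clearing the common denominator of $V_1$ and $V_2$ shows that $\deg r\le n+1+k$. The displayed denominator equals $D^*(V_2u_1-V_1u_2)$, which has no zero in $\mathbb D_0$ by (14). Finally,

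$$\hat\xi-r=\frac{\Pi}{(D^*)^2}\cdot\frac{V_2v_1-V_1v_2}{V_2u_1-V_1u_2}.$$

By (7) and (14), its modulus on $\mathbb D_0$ is at most $CN^{-3/2}|B|$. ∎

On the imaginary axis, $|M|\le C(1+|\omega|)^{-3}$ and $1-|z|\ge c(1+|\omega|)^{-2}$. Hence, for large $N$ and on the event of Proposition 6, both $H=R+Mr$ and $H=R+M\hat\xi$ are stable and satisfy

$$|F(i\omega)-H(i\omega)|\le\frac{C\log N}{(1+|\omega|)^{1/2}}\exp\Big(-\sum_j\gamma(\omega-\omega_j)\Big),\qquad\omega\in\mathbb R.\tag{15}$$

## V. PROOFS OF THE MAIN RESULTS

The nodes are chosen by two standard devices of potential theory, minimax duality [17] and weighted Fekete points [11]. Throughout, $\varphi$ is supported in $S=[-\Omega,\Omega]$.

### A. Upper bounds in Propositions 3 and 4

Let $\kappa>\operatorname{cap}(\varphi)$ and $\gamma_T=\min(\gamma,T)$. We first show that some $T<\infty$ and some probability measure $\mu$ on $S$ satisfy

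$$\kappa\,\gamma_T*\mu\ge\varphi.\tag{16}$$

Suppose not. On pairs of probability measures on $S$, the functional $\int(\kappa\gamma_T*\mu-\varphi)\,d\nu$ is affine in each variable. It is weakly continuous in $\mu$ and lower semicontinuous in $\nu$. The minimax theorem gives, for each $T$, a probability measure $\nu_T$ with

$$\kappa\,\gamma_T*\nu_T\le\int\varphi\,d\nu_T\quad\text{on }S.$$

Let $\nu$ be a weak limit point as $T\to\infty$. Upper semicontinuity of $\varphi$ and monotone convergence give $0<\kappa\,\gamma*\nu\le\int\varphi\,d\nu$ on $S$. The same holds on $\mathbb R$, since $\gamma*\nu$ decreases away from $S$. Then $\kappa\nu/\int\varphi\,d\nu$ is admissible, so $\operatorname{cap}(\varphi)\ge\kappa$. This contradiction proves (16).

For $1\le j\le n$, let $\omega_j$ be the least $y\ge0$ with $\mu([-y,y])\ge j/n$. Complete the nodes by symmetry. The counting function of $\omega_1,\dots,\omega_n$ differs from $n\mu([-y,y])$ by at most one. The function $y\mapsto\gamma_T(\omega-y)+\gamma_T(\omega+y)$ has variation at most $4T$. Integration by parts and (16) give

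$$\sum_j\gamma(\omega-\omega_j)\ge\frac{2n}\kappa\varphi(\omega)-4T.$$

The sum is also at least $N\gamma(|\omega|+\Omega)$. If $\lim 2n/m>\kappa$, a convex combination of these two bounds yields, for large $m$,

$$\sum_j\gamma(\omega-\omega_j)\ge m\varphi(\omega)-4T+cN\gamma(|\omega|+\Omega).$$

Insert this in (15), and treat $|\omega|\le N^{1/3}$ and $|\omega|>N^{1/3}$ separately. The supremum in (4) is then at most $CN^{-1/6}\log N$. By the Borel–Cantelli lemma, the event of Proposition 6 almost surely occurs for all large $m$.

For Proposition 3(i), take $\operatorname{cap}(\varphi)<\kappa<2$ and $n=m-\lceil m^{2/3}\rceil$. Proposition 8 gives $R+Mr\in\mathcal F_m$ for large $m$.

For Proposition 4, take $\operatorname{cap}(\varphi)<\kappa<1$ and $n=\lfloor(m-3)/2\rfloor$. Then $R+M\hat\xi$ lies in a nonrandom space of stable functions of dimension at most $N+2\le m$. ∎

### B. Lower bounds in Propositions 3 and 4

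For Proposition 3(ii), put $\kappa=2$ and $n=m+5$. For Proposition 4, put $\kappa=1$ and $n=\lceil m/2\rceil+2$. In both cases $2n/m\to\kappa<\operatorname{cap}(\varphi)$.

Choose an admissible $\nu$ with $\int\varphi\,d\nu>\kappa$. It has no atoms, because $\gamma(0)=\infty$. Let

$$\varphi_\eta(\omega)=\inf_{0\le\tau\le\eta}\varphi(|\omega|+\tau).$$

This function is even and upper semicontinuous. As $\eta\to0$ it converges to $\varphi$ outside a finite set. We can therefore fix $\eta>0$ and a compact symmetric set $A\subset\{\varphi_\eta>0\}\setminus\{0\}$ with $\int_A\varphi_\eta\,d\nu>\kappa$.

Choose $y_1,\dots,y_n\in A\cap(0,\infty)$ to maximize

$$m\sum_j\varphi_\eta(y_j)-\sum_{j<k}\big[\gamma(y_j-y_k)+\gamma(y_j+y_k)\big].$$

The maximum is attained at distinct points. For each $j$, the even function

$$\Psi_j(y)=m\varphi_\eta(y)-\sum_{k\ne j}\big[\gamma(y-y_k)+\gamma(y+y_k)\big]$$

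attains its maximum over $A$ at $y_j$. Integrating against $\nu$ and using admissibility gives, for large $m$,

$$\nu(A)\,\Psi_j(y_j)\ge m\int_A\varphi_\eta\,d\nu-2(n-1)\ge cm.$$

For $0\le\tau\le\eta$, use the nodes $0$ and $\pm(y_j+\tau)$, denoted by $\omega_j(\tau)$. The nonzero ones lie in $E$. No distance between nodes decreases as $\tau$ grows, and $\gamma(y_j)+\gamma(2y_j)\le C$. Hence

$$1/\delta_j(\tau)\le Ce^{-cm}\,e^{m\varphi(\omega_j(\tau))},\qquad j\ne0.\tag{17}$$

*Free poles.* Insert (17) in the first inequality of (11) and integrate over $\tau$. For every $r\in\mathcal R_{m+3}$,

$$\int_0^\eta\sigma(\tau)\,d\tau\le CNe^{-cm}\int_Ee^{m\varphi(\omega)}|h_r(z(i\omega))|\,d\omega.$$

By Proposition 6, the set $\{\tau:\sigma(\tau)<N^{-4}\}$ has expected length at most $C\eta N^{-2}$. By Markov's inequality and Borel–Cantelli, almost surely its length is at most $\eta/2$ for all large $m$. The left side is then at least $\eta N^{-4}/2$. After decreasing $c$, we obtain for all large $m$

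$$\int_Ee^{m\varphi(\omega)}|h_r(z(i\omega))|\,d\omega\ge e^{cm}\qquad\text{for all }r\in\mathcal R_{m+3}.\tag{18}$$

By (3), $|F-H|\ge c|h_r|$ on the band, and (5) follows.

*Fixed spaces.* For $H\in\mathcal V_m$, define $r$ at the nodes by (3). Let $\hat r\in\mathcal K$ equal $r$ at the nonzero nodes and $\xi$ at $0$. For each $\tau$, all such $\hat r$ lie in a nonrandom subspace of dimension at most $m+3<N$.

Let $d(\tau)$ be the distance from the standard Gaussian vector $\hat\xi$ to this subspace. Then $\mathbb P(d(\tau)<N^{-4})\le N^{-4}$. The second inequality of (11) gives

$$d(\tau)\le\sum_{j\ne0}|(\xi-r)(a_j)|/\delta_j.$$

The preceding argument, with $d$ in place of $\sigma$, proves (5). ∎

### C. Proof of Proposition 5

Put all nodes at zero and take $n=m-\lceil m^{2/3}\rceil$. Almost surely, for large $m$, (15) gives a model in $\mathcal F_m$ whose integral is at least $NI(\Omega)/2-o(m)$. Since $N/m\to2$, the lower limit is at least $I(\Omega)$.

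For the upper limit, note that $\gamma*1_S$ is largest at zero. Lebesgue measure on $S$ divided by $I(\Omega)$ is thus admissible. Hence $\int\varphi>2I(\Omega)$ implies $\operatorname{cap}(\varphi)>2$.

Consider the even step profiles with rational values on dyadic partitions of $S$, taking the larger value at each jump. There are countably many. Fix a realization for which (18) eventually holds for each of those with $\int\varphi>2I(\Omega)$.

We use the following compactness theorem [18, Theorems 3.2.12 and 3.2.13]. Let $v_m$ be subharmonic on the disc and locally uniformly bounded above. Then a subsequence either tends to $-\infty$ locally uniformly or converges in $L^1_{\rm loc}$ to a subharmonic $v$. In the second case:

- $\limsup\max_Av_m\le\max_Av$ for every compact $A$;
- $\int v_m\,d\mu\to\int v\,d\mu>-\infty$ for every compactly supported positive measure $\mu$ with continuous logarithmic potential.

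The image of $d\omega$ on the arc $z(iS)$ is such a measure. The first property and dominated convergence give $\int_S(v_m-v)^+d\omega\to0$. The second then gives convergence in $L^1(S)$.

Suppose that the upper limit exceeds $I(\Omega)$. By (3) and symmetry, along a subsequence there are $r_m\in\mathcal R_{m+3}$ such that $v_m=m^{-1}\log|h_{r_m}|$ satisfies

$$\liminf\int_Sv_m^-\,d\omega>2I(\Omega),\qquad v_m^-=\max(-v_m,0).\tag{19}$$

Write $r_m=p/q$ in lowest terms with $\|q\|_\infty=1$, and factor $q=B_{r_m}Q$. The polynomial $Q$ has no zero in the open disc, so

$$\big((1-|z|)/2\big)^{m+3}\le|Q(z)|\le1,\qquad h_{r_m}=(q\xi-p)/Q.$$

Put $\alpha_m=m^{-1}\log\max(1,\|p\|_\infty)$. Then $v_m-\alpha_m$ is locally uniformly bounded above.

We claim that $\alpha_m$ is bounded. Otherwise, pass to a subsequence with $\alpha_m\to\infty$. The inequality $\max_{|z|\le1/2}|p|\ge2^{-m-3}\|p\|_\infty$ prevents $v_m-\alpha_m$ from tending to $-\infty$ locally uniformly. A further subsequence of $v_m-\alpha_m$ therefore converges in $L^1(S)$. This forces $\int_Sv_m^-\to0$, contrary to (19).

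The compactness theorem thus applies to $v_m$ itself. We now find one of our step profiles with $\int\varphi>2I(\Omega)$ and $v_m\le-\varphi$ on $E$, for all large $m$ in a subsequence.

If $v_m\to-\infty$, a large constant on $S$ will do. Otherwise $v^-$ is even and lower semicontinuous on $S$, with integral above $2I(\Omega)$. Its dyadic lower sums converge to its integral. We can thus choose $\varphi$ so that each positive step value lies strictly below the minimum of $-v$ on the corresponding closed interval. The inequality for maxima then gives $v_m\le-\varphi$ on $E$.

In both cases the integral in (18) is at most $2\Omega$ for infinitely many $m$. This is a contradiction. ∎

## VI. EXAMPLE: PROJECTION OVER A FREQUENCY BAND

Take the weight of [1, Section VI-B], constant for $|\omega|\le\Omega$ and zero elsewhere. Let $C_\Omega=\operatorname{cap}(1_{[-\Omega,\Omega]})$. For $1\le p\le\infty$, put

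$$e_m=\inf_{H\in\mathcal F_m}\|F(i\,\cdot)-H(i\,\cdot)\|_{L^p(-\Omega,\Omega)}.$$

**Proposition 9:** Almost surely,

$$\lim_{m\to\infty}e_m^{1/m}=e^{-2/C_\Omega},\qquad\frac{\Omega^2}{36\beta^2+16\Omega^2}\le e^{-2/C_\Omega}\le\frac{\Omega^2}{36\beta^2}.$$

The limit is unchanged if $\mathcal F_m$ is replaced by $\mathcal R_m$. For spaces $\mathcal V_m$ as in Proposition 4, the corresponding lower limit is almost surely at least $e^{-1/C_\Omega}$.

*Proof:* Apply Propositions 3 and 4 to the positive rational multiples of $1_{[-\Omega,\Omega]}$.

For the explicit bounds, write

$$\gamma(x)=\log\frac{3\beta}{|x|}+\frac12\log\Big(1+\frac{x^2}{9\beta^2}\Big).$$

Let $\mu$ be the arcsine law on the band, for which $-\int\log|\omega-x|\,d\mu(x)=\log(2/\Omega)$ there. On the band,

$$\log\frac{6\beta}\Omega\le\gamma*\mu\le\log\frac{6\beta}\Omega+\frac12\log\Big(1+\frac{4\Omega^2}{9\beta^2}\Big).$$

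Dividing $\mu$ by the upper bound gives an admissible measure. Every admissible $\nu$ satisfies $\int\gamma*\mu\,d\nu\le1$. Thus $1/C_\Omega$ lies between the same two bounds. ∎

For $\beta=\Omega=1$, the error falls asymptotically by a factor between 36 and 52 per unit of order.

Now let $p=2$, and let $\hat F$ be any estimate with in-band error at most $\varepsilon$. Let $\hat H$ be its projection onto $\mathcal F_m$, computed to within $\varepsilon$ of the infimum. The triangle inequality gives

$$e_m\le\|F-\hat H\|_{L^2(-\Omega,\Omega)}\le e_m+3\varepsilon.$$

Hence, almost surely as $\varepsilon\to0$, the projection of [1] reaches accuracy $O(\varepsilon)$ with order $(C_\Omega/2+o(1))\log(1/\varepsilon)$. No other estimator, prefilter or input can lower this constant.

## VII. CONCLUSIONS

For almost every continuous-time stable spline realization, the error exponents that nominal models can reach on bounded bands are governed by a single capacity. Free poles halve the order required by the best fixed basis, and stability leaves the exponent unchanged. The results are asymptotic in the order and do not decide the threshold cases in Propositions 3 and 4. They describe typical systems under the prior and the posterior. Individual systems, such as those of finite order, may be much easier to approximate.
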